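\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bbm}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Qbb}{\mathbb Q}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\CVaR}{\mathrm{CVaR}}

\begin{document}
\title{Softmax gradient policy with a shared critic: which risks can a multi armed bandit learn from $\ell$ draws?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Which risks can a gradient bandit learn?}
\institute{}
\maketitle

\begin{abstract}
A softmax gradient bandit can find the arm of least variance without storing statistics of the individual arms, provided it draws twice from the arm it selects. We determine which risk criteria can be learned in this way from $\ell$ draws per round, and how accurately. We allow any consistent critic, with unlimited memory, that sees the outcomes but not the arm labels. For every continuous criterion on a finite outcome space, the smallest risk gap that can be resolved with logarithmically many pulls equals, up to a factor $4$, the margin needed to separate the levels of the criterion by polynomials of degree $\ell$. A single scalar baseline, entering the advantage nonlinearly, attains this accuracy almost surely for every constant learning rate. It follows that the variance needs exactly two draws, and that a spectral risk measure can be learned exactly if and only if its distortion is a polynomial of degree at most $\ell$. For the Conditional Value-at-Risk the optimal accuracy is of order $\ell^{-2}$, although every estimator based on $\ell$ draws has a worst-case bias of order at least $\ell^{-1}$.
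\end{abstract}

\section{Introduction}

When losses are costly, the best action is often the least risky one rather than the best one on average. In a Multi-Armed Bandit (MAB) one can find it by estimating the distribution of every arm. Policy gradient methods avoid such tables. They keep a policy, together with a baseline or critic common to all actions, and correct the policy from the latest observations.

Turinici \cite{turinici} showed that this economy is compatible with risk aversion. His algorithm draws two outcomes $R,R'$ from the selected arm and gives $(R-R')^2/2$ to the softmax gradient bandit, which then finds the arm of least variance. This relies on the existence of an unbiased estimator, which most risk criteria lack. It is thus natural to ask whether the second draw could be replaced by a better critic, and what can be learned when more draws are allowed.

We answer both questions. The limit is set by the degree of the polynomials that tell, through their \emph{sign}, whether the risk of an arm is above or below a given level. No consistent critic common to all arms overcomes this limit, and a critic made of one real number reaches it up to a factor $4$ (Theorems~\ref{th:cv} and~\ref{th:main}). The limit can lie far below the bias of any estimator: for the Conditional Value-at-Risk (CVaR) it is of order exactly $\ell^{-2}$ (Theorem~\ref{th:cvar}).

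After a review of earlier work, Section~\ref{sec:setting} defines the learners. Section~\ref{sec:theory} contains the results and their proofs, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:summary} discusses the scope of the results.

\subsection{Brief literature review}

The functionals that have an unbiased estimator from $\ell$ draws are the polynomials of degree at most $\ell$ in the distribution \cite{halmos}. Casalaina-Martin et al.\ \cite{multiobs} studied the wider class of statistics that can be identified from $\ell$ observations. They noted that the level sets of such a statistic are algebraic, which is the closest antecedent of our separation condition. For one observation, neither CVaR \cite{gneiting} nor any spectral risk measure other than the mean \cite{ziegel} is elicitable. These results concern the exact identification of a statistic of one fixed distribution, and involve neither a policy nor a critic.

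\subsubsection{Risk-Aware Multi-Armed Bandits}

Most algorithms since \cite{sani} maintain an estimate for each arm; see the survey \cite{survey}. On the policy gradient side, the usual CVaR gradient \cite{tamar} is known to stall at suboptimal policies \cite{huang,greenberg}. Using instead the empirical CVaR of a batch of size $\ell$ creates a worst-case bias of order $\ell^{-1/2}$ \cite{levy}. These are analyses of particular updates, whereas we optimize over updates and critics. Our CVaR bounds borrow two ideas from the theory of polynomial threshold functions: restriction to a quadratic curve, due to Minsky and Papert \cite{minsky}, and the use of Chebyshev polynomials for intersections of half-spaces, as in Klivans and Servedio \cite{klivans}.

\subsubsection{Convergence of MABs}

For the mean reward, the gradient bandit \cite[Section 2.8]{sutton} converges almost surely with a small constant learning rate \cite{mei23}, and in fact with any constant rate \cite{mei24,robertson}. Value baselines are treated in \cite{liu} and the expected regret in \cite{baudry,lattimore}. In these works, as in \cite{turinici}, the baseline is subtracted from the reward and does not affect the ranking of the arms. In our algorithm the ranking changes with the baseline, which is itself driven by the policy, so a new argument is needed to exclude cycles.

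\section{Softmax parameterized policy gradient with a shared critic}\label{sec:setting}

There are $k$ arms, with unknown laws $\nu_1,\dots,\nu_k$ on a Borel set $\Xcal\subset\R$. A \emph{risk criterion} is a real function $r$ of the law, to be minimized. At round $t$ the arm $A_t$ is sampled from
\[
\Pi_t(a)=e^{H_t(a)}\Big/\sum_d e^{H_t(d)},
\]
and a batch $X_t\in\Xcal^\ell$ of $\ell$ independent draws from $\nu_{A_t}$ is observed. We write $\Fcal_t$ for the history before round $t$. The preferences follow
\begin{equation}\label{eq:update}
H_{t+1}(a)=H_t(a)-\rho\,\varphi_t(X_t)\big(\one_{a=A_t}-\Pi_t(a)\big).
\end{equation}
Here $\rho>0$ is constant, and the \emph{advantage} $\varphi_t:\Xcal^\ell\to[-M,M]$ is an $\Fcal_t$-measurable function, with $M$ a constant.

For a bounded measurable $\psi$ on $\Xcal^\ell$ we put $\nu[\psi]=\int\psi\,d\nu^{\otimes\ell}$. When $\Xcal$ is finite, the maps $\nu\mapsto\nu[\psi]$ are exactly the polynomials of degree at most $\ell$ in the masses of $\nu$.

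We say that arm $a$ is \emph{discarded} if, almost surely,
\begin{equation}\label{eq:discard}
\sum_{t\le T}\Pi_t(a)=O(\log T)\qquad\text{and}\qquad\sum_{t\ge1}\Pi_t(a)^2<\infty .
\end{equation}
Both conditions hold when $\Pi_t(a)=O(1/t)$. They imply that $\Pi_t(a)\to0$ and, by the conditional Borel--Cantelli lemma, that $a$ is pulled $O(\log T)$ times. Constants in almost sure bounds may be random.

\subsection{Shared critics}

\begin{definition}\label{def:critic}
A \emph{shared critic} is a rule that computes uniformly bounded advantages $\varphi_t$ measurably from $X_1,\dots,X_{t-1}$ alone, and that is consistent in the following sense. For every finite $S\subset\Xcal$ there is a dense set of laws $\nu$ on $S$ such that, if the batches are i.i.d.\ with law $\nu^{\otimes\ell}$, then $\varphi_t$ converges on $S^\ell$, almost surely, to a deterministic function $\varphi^\nu$.
\end{definition}

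Memory and computation are unrestricted. The definition covers running averages, empirical quantiles, and any continuous function of the whole empirical distribution of past batches.

\begin{definition}
The \emph{resolution} $e_\ell(r)$ is the infimum of the $\varepsilon>0$ for which some shared critic and some $\rho>0$ achieve the following. For all $k$ and all laws $\nu_1,\dots,\nu_k$ on $\Xcal$, the update \eqref{eq:update} started at $H_1=0$ discards every arm $a$ with $r(\nu_a)>\min_d r(\nu_d)+\varepsilon$.

The \emph{separation margin} $s_\ell(r)$ is the infimum of the $\varepsilon>0$ such that, for every $b\in\R$, some bounded measurable $\psi$ on $\Xcal^\ell$ satisfies
\begin{equation}\label{eq:sep}
\nu[\psi]>0\ \text{ if }r(\nu)\ge b+\varepsilon,\qquad
\nu[\psi]<0\ \text{ if }r(\nu)\le b-\varepsilon .
\end{equation}
\end{definition}

The first quantity describes learning dynamics, while the second depends only on the geometry of the criterion.

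\subsection{Risk-aware bandit with a nonlinear baseline}

All our upper bounds are attained by Algorithm~\ref{alg}, whose critic is one number $b_t$.

\begin{algorithm}[H]
\caption{Policy gradient bandit with a nonlinear baseline}\label{alg}
\begin{algorithmic}[1]
\Require batch size $\ell$; bounded measurable $\varphi:\R\times\Xcal^\ell\to\R$; $\rho>0$; $H_1\in\R^k$; $b_1\in\R$
\For{$t=1,2,\dots$}
\State \textbf{Sample} $A_t\sim\Pi_t$ and a batch $X_t\sim\nu_{A_t}^{\otimes\ell}$
\State \textbf{Update the preferences} by \eqref{eq:update} with $\varphi_t=\varphi(b_t;\cdot)$
\State \textbf{Update the baseline}: $b_{t+1}=b_t+\varphi(b_t;X_t)/(t+1)$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent For bounded outcomes, the algorithms of \cite{turinici} correspond to $\varphi(b;x)=\mathcal R(x)-b$, where $\mathcal R$ estimates the criterion without bias. (The baseline then stays in a compact interval, outside which $b$ can be truncated.)

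\section{Theoretical convergence results}\label{sec:theory}

We first study the general update \eqref{eq:update}. Put
\[
B=\rho M,\qquad u_t(a)=\nu_a[\varphi_t],\qquad \bar u_t=\sum_a\Pi_t(a)u_t(a).
\]
For a set $G$ of arms, let $H_t(G)$ and $\Pi_t(G)$ be the sums over $G$, and let $w_t(G)=\Pi_t(G)\Pi_t(G^c)$. With $\Delta Y_t=Y_{t+1}-Y_t$, we have
\begin{gather}
\E[\Delta H_t(G)|\Fcal_t]=\rho\sum_{a\in G,\ d\notin G}\Pi_t(a)\Pi_t(d)\big(u_t(d)-u_t(a)\big),\label{eq:drift}\\
|\Delta H_t(G)|\le B,\qquad \E\big[|\Delta H_t(G)|\,\big|\Fcal_t\big]\le2B\,w_t(G).\label{eq:size}
\end{gather}
In particular the drift of $H_t(a)$ is $\rho\Pi_t(a)(\bar u_t-u_t(a))$. Each $\Pi_t(a)$ changes by a factor at most $e^{2B}$ per round. The sum of the preferences is constant, and we may take it to be $0$.

A nonempty proper set $G$ of arms has \emph{gap $\delta>0$ at time $t$} if $u_t(d)-u_t(a)\ge\delta$ for all $a\in G$ and $d\notin G$. The drift of $H_t(G)$ is then at least $\rho\delta w_t(G)$.

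\begin{lemma}\label{lem:noise}
Let $Y_t$ and $\lambda_t\ge0$ be adapted, with $|\Delta Y_t|\le K$ and $\E[|\Delta Y_t|\,|\Fcal_t]\le K\lambda_t$. Put $\xi_t=\Delta Y_t-\E[\Delta Y_t|\Fcal_t]$. For each $\eta>0$ there is $\kappa=\kappa(K,\eta)>0$ such that, for every stopping time $\tau$ and every $x\ge0$, on $\{\tau<\infty\}$,
\[
\Pbb\Big(\exists t\ge\tau:\ \Big|\sum_{s=\tau}^{t-1}\xi_s\Big|>x+\eta\sum_{s=\tau}^{t-1}\lambda_s\ \Big|\ \Fcal_\tau\Big)\le2e^{-\kappa x}.
\]
In particular $\sum_{s<t}\xi_s=o(\sum_{s<t}\lambda_s)+O(1)$ almost surely.
\end{lemma}
\begin{proof}
We have $|\xi_t|\le2K$ and $\E[\xi_t^2|\Fcal_t]\le K^2\lambda_t$. For $\kappa=\min\{1/(2K),\eta/K^2\}$ this gives $\E[e^{\pm\kappa\xi_t}|\Fcal_t]\le1+\kappa^2K^2\lambda_t\le e^{\kappa\eta\lambda_t}$. Apply the maximal inequality to the two resulting nonnegative supermartingales.\qed
\end{proof}

\begin{lemma}\label{lem:window}
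Fix $G$ and $\delta$. Almost surely there is $C<\infty$ such that $\sum_{i=s}^{t-1}w_i(G)\le C\log t$ whenever $G$ has gap $\delta$ at all times $s,\dots,t-1$.
\end{lemma}
\begin{proof}
We bound the preferences as in \cite[Lemma 3]{lattimore}. Since $\max_dH_t(d)\ge0$, we have $\Pi_t(a)\le e^{H_t(a)}$. Then \eqref{eq:size} gives
\[
\E[e^{-H_{t+1}(a)}|\Fcal_t]\le e^{-H_t(a)}+2Be^B .
\]
By Markov's inequality and Borel--Cantelli, $H_t(a)\ge-3\log t$ for large $t$. The preferences sum to zero, so they are all $O(\log t)$.

Now apply Lemma~\ref{lem:noise} to $H_t(G)$ from each deterministic time $s$, with $\eta=\rho\delta/2$ and $x=(2/\kappa)\log s$. By Borel--Cantelli,
\[
H_t(G)-H_s(G)\ge\frac{\rho\delta}2\sum_{i=s}^{t-1}w_i(G)-O(1+\log s)
\]
simultaneously on all the intervals in the statement.\qed
\end{proof}

The next lemma says that a group of better arms which loses the lead regains it quickly, however the arms are ranked inside and outside the group. In Lemmas~\ref{lem:recover}--\ref{lem:permanent}, $\theta$ is any fixed number in $(0,\delta/(2\delta+4M)]$.

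\begin{lemma}\label{lem:recover}
Let $p\in(0,1]$, and let $\tau$ be a stopping time with $\Pi_\tau(G)\ge p$ on $\{\tau<\infty\}$. Let $\sigma$ be the first $t\ge\tau$ at which either $\Pi_t(G)\ge\theta$ or $G$ does not have gap $\delta$. There are $C,\kappa>0$, depending only on $k,\rho,M,\delta,p$, such that on $\{\tau<\infty\}$
\[
\Pbb\big(\sigma-\tau>e^{C(1+x)}\,\big|\,\Fcal_\tau\big)\le Ce^{-\kappa x}\qquad(x\ge0).
\]
\end{lemma}
\begin{proof}
Let $a$ be the most likely arm of $G$ at time $\tau$, and put $h=H_\tau(a)$. Then $\max_dH_\tau(d)\le h+\log(k/p)$. Put $\Lambda_t=\sum_{s=\tau}^{t-1}\Pi_s(a)$ and $c=\rho\delta/4$. For $\tau\le s<\sigma$ we have
\[
\bar u_s-u_s(a)\ge\delta(1-\theta)-2M\theta\ge\delta/2,
\]
so the drift of $H_s(a)$ is at least $2c\Pi_s(a)$.

Choose a constant $m\ge0$ with $3kBe^{B-m}\le c/2$, and put $y=h-x-m$. For each arm $d$ define
\[
V_t(d)=\sum_{s=\tau}^{t-1}|\Delta H_s(d)|\,\one_{H_s(d)\le y+B}.
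\]
The quantity $(y-H_t(d))_+$ increases by at most $V_t(d)$ between $\tau$ and $t$. By Lemma~\ref{lem:noise}, outside an event of conditional probability at most $Ce^{-\kappa x}$, for all finite $t\in[\tau,\sigma]$ and all $d$,
\begin{equation}\label{eq:good}
H_t(a)\ge h-x+c\Lambda_t,\qquad
V_t(d)\le x+3B\sum_{s=\tau}^{t-1}\Pi_s(d)\one_{H_s(d)\le y+B}.
\end{equation}
By the first inequality, $H_s(d)\le y+B$ implies $\Pi_s(d)\le e^{B-m}\Pi_s(a)$. The second then gives $\sum_dV_t(d)\le kx+c\Lambda_t/2$.

The sum $\sum_d(H_t(d)-y)$ is constant in $t$. Therefore
\[
\sum_d(H_t(d)-y)_+\le\sum_d(H_\tau(d)-y)_++\sum_dV_t(d)\le W+c\Lambda_t/2,
\]
where $W=k(\log(k/p)+m+2x)$. Since $H_t(a)\ge y+c\Lambda_t$ by \eqref{eq:good}, we obtain
\[
0\le\max_dH_t(d)-H_t(a)\le W-c\Lambda_t/2 .
\]
Thus $\Lambda_t\le2W/c$ and $\Pi_t(a)\ge e^{-W}/k$ up to time $\sigma$. It follows that $\sigma-\tau\le2kWe^W/c$.\qed
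\end{proof}

\begin{lemma}\label{lem:relapse}
In Algorithm~\ref{alg}, suppose that $G$ has gap $\delta$ whenever $b_t$ lies in a fixed open neighborhood of a compact interval $I$. Let $\Tcal$ be the set of times $t$ for which there is $s\le t$ with $\Pi_s(G)\ge\theta$ and $b_s,\dots,b_t\in I$. Then $\sum_{t\in\Tcal}\Pi_t(G^c)/t<\infty$ almost surely.
\end{lemma}
\begin{proof}
Since $|\Delta b_t|\le M/t$, there is $\eta>0$ such that $b_t\in I$ implies that $G$ has gap $\delta$ throughout $[t,(1+\eta)t]$. The times $t\le T$ with $b_t\in I$ are covered by $O(\log T)$ such windows. Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:logsq}
\sum_{t\le T}w_t(G)\one_{b_t\in I}=O(\log^2T).
\end{equation}
When $\Pi_t(G)\ge\theta$ we have $\Pi_t(G^c)\le w_t(G)/\theta$, so \eqref{eq:logsq} controls these times.

Let $\tau_1<\tau_2<\cdots$ be the times $t$ with $b_t\in I$ and $\Pi_{t-1}(G)\ge\theta>\Pi_t(G)$. At these times $\Pi_t(G)\ge p:=\theta e^{-2B}$ and $w_t(G)\ge p/2$. By \eqref{eq:logsq}, only $O(\log^2T)$ of them occur before $T$.

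Let $\sigma_n$ be associated with $\tau_n$ as in Lemma~\ref{lem:recover}. Every $t\in\Tcal$ with $\Pi_t(G)<\theta$ lies in some $[\tau_n,\sigma_n)$. Lemma~\ref{lem:recover} shows that these intervals are finite. With $x=(2/\kappa)\log n$ and Borel--Cantelli, it also shows that their lengths grow at most polynomially in $n$. Hence $\sum_{t\in\Tcal,\,t\le T}\Pi_t(G^c)$ is bounded by a power of $\log T$. Summing over dyadic blocks gives the claim.\qed
\end{proof}

\begin{lemma}\label{lem:permanent}
Almost surely on the event that $G$ has gap $\delta$ at all large times, \eqref{eq:discard} holds for every $a\notin G$.
\end{lemma}
\begin{proof}
Write $w_t=w_t(G)$ and $\Lambda_t=\sum_{s<t}w_s$. By Lemma~\ref{lem:window}, $\Lambda_t=O(\log t)$. Lemma~\ref{lem:recover}, applied at deterministic times with all rational $p$, shows that $\Pi_t(G)\ge\theta$ infinitely often.

Suppose first that $\Lambda_\infty<\infty$. Then $w_t\to0$. As $\Pi_t(G)$ changes by a bounded factor per round and is at least $\theta$ infinitely often, it tends to $1$. Thus $\sum_t\Pi_t(G^c)<\infty$, which suffices.

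Suppose now that $\Lambda_\infty=\infty$, and put $c=\rho\delta/(8k)$. Lemma~\ref{lem:noise} applied to $H_t(G)$ gives $\max_{d\in G}H_t(d)\ge4c\Lambda_t$ for large $t$. Call an arm $a\notin G$ \emph{low} at time $t$ if $H_t(a)\le3c\Lambda_t$. For large $t$, a low arm satisfies
\begin{equation}\label{eq:low}
\Pi_t(a)\le e^{-c\Lambda_t}\Pi_t(G).
\end{equation}
In particular $\Pi_t(a)\le\min\{\Pi_t(G),\Pi_t(G^c)\}\le2w_t$. Its drift is at most
\[
2B\,\Pi_t(a)\Pi_t(G^c)\le2Bw_te^{-c\Lambda_t},
\]
which is summable.

Apply Lemma~\ref{lem:noise} to the increments of $H_t(a)$ at the times when $a$ is low. If $s$ is large and $a$ is low on $[s,t)$, we get $H_t(a)\le H_s(a)+c\Lambda_t$. By induction, an arm with $H_s(a)\le c\Lambda_s$ at a sufficiently late time $s$ stays low forever.

Let $U$ be the set of arms outside $G$ that are not eventually low, and suppose $U\ne\emptyset$. By the last paragraph, $H_t(U)\to+\infty$. By \eqref{eq:low}, the arms outside $G\cup U$ have total probability $o(\Pi_t(G))$. So \eqref{eq:drift} shows that the drift of $H_t(U)$ is eventually at most $-\rho\delta w_t(U)/2$. Lemma~\ref{lem:noise}, applied to each of the finitely many possible sets $U$, then bounds $H_t(U)$ from above. This is a contradiction.

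Hence, for large $t$, $\Pi_t(G^c)\le ke^{-c\Lambda_t}$ and consequently $\Pi_t(G^c)\le2w_t$. The second bound gives the first part of \eqref{eq:discard}, and the product of the two bounds gives the second part.\qed
\end{proof}

We now prove global convergence of Algorithm~\ref{alg}. Apart from continuity, only the sign of the mean advantage is prescribed.

\begin{theorem}\label{th:cv}
Suppose that each function $v_a(b)=\nu_a[\varphi(b;\cdot)]$ is continuous, and that there are numbers $r_a$ with
\begin{equation}\label{eq:sign}
v_a(b)>0\ \text{ for }b<r_a,\qquad v_a(b)<0\ \text{ for }b>r_a .
\end{equation}
Then, for all $\rho>0$, $H_1$ and $b_1$, Algorithm~\ref{alg} satisfies $b_t\to\min_ar_a$ almost surely and discards every arm with $r_a>\min_dr_d$. Ties are allowed.
\end{theorem}
\begin{proof}
Here $u_t(a)=v_a(b_t)$. The martingale $\sum_t(\varphi_t(X_t)-\bar u_t)/(t+1)$ is bounded in $L^2$. So almost surely, as $s\to\infty$ and uniformly in $t\ge s$,
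\begin{equation}\label{eq:b}
b_t-b_s=\sum_{i=s}^{t-1}\frac{\bar u_i}{i+1}+o(1).
\end{equation}

\emph{Step 1: a barrier principle.} Let $\beta\in\R$, and let $v$ be continuous and negative on $(\beta,\infty)$. Suppose that $\bar u_t\le v(b_t)+\gamma_t$ for all large $t$ with $b_t>\beta$, where $\gamma_t\ge0$ and $\sum\gamma_t/t<\infty$. We claim that $\limsup b_t\le\beta$.

By \eqref{eq:b}, an excursion above $\beta$ that starts late has height $o(1)$. If some excursion never ends, then $b_t$ is eventually the sum of a nonincreasing sequence and a convergent one. Being bounded below, it converges. Its limit cannot exceed $\beta$, because $\sum1/t=\infty$. This proves the claim, and the mirror statement holds for $\liminf b_t$.

Taking $v=\max_av_a$, and then $v=\min_av_a$ in the mirror statement, we get
\[
\min_ar_a\le\liminf b_t\le\limsup b_t\le\max_ar_a .
\]

\emph{Step 2: gaps.} Let $r_-<r_+$ be consecutive distinct values among the $r_a$, and let $G=\{a:r_a\le r_-\}$. For $a\in G$ and $d\notin G$ we have $v_a\le0\le v_d$ on $[r_-,r_+]$, and the two functions never vanish together. By compactness there are $\delta,\eta>0$ such that $G$ has gap $\delta$ whenever $b_t$ lies in a neighborhood of $I=[r_--\eta,r_++\eta]$. We work on the almost sure event where Lemmas~\ref{lem:relapse} and~\ref{lem:permanent} hold for all these sets $G$ and all admissible rational $\theta$.

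\emph{Step 3: $b_t$ converges to one of the $r_a$.} Let $\beta=\liminf b_t$. If $\beta=\max_ar_a$, Step 1 gives the claim. Otherwise choose consecutive values $r_-\le\beta<r_+$, with $G$ and $I$ as above, and fix $\beta'\in(\beta,r_+)$. For large $t$ we have $b_t\ge r_--\eta$.

The functions $v_d$, $d\notin G$, are positive on $[r_--\eta,\beta']$. For small $\theta$, the mean $\bar u_t$ is therefore bounded below by a positive constant whenever $b_t$ is in this interval and $\Pi_t(G)<\theta$. Hence there are arbitrarily large $s$ with
\[
b_s\le\beta'\qquad\text{and}\qquad\Pi_s(G)\ge\theta,
\]
since otherwise Step 1 would give $\liminf b_t\ge\beta'$.

Take such an $s$. All subsequent times belong to $\Tcal$ as long as $b_t<r_+$. Moreover $\bar u_t\le M\Pi_t(G^c)$ whenever $b_t\ge r_-$. If $s$ is large enough, Lemma~\ref{lem:relapse} and \eqref{eq:b} therefore prevent $b_t$ from crossing $[\beta',r_+]$ upwards. So every $t\ge s$ lies in $\Tcal$, and $\sum_t\Pi_t(G^c)/t<\infty$. Step 1 with $v=\max_{a\in G}v_a$ and $\gamma_t=2M\Pi_t(G^c)$ gives $\limsup b_t\le r_-$. Thus $b_t\to r_-$.

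\emph{Step 4: the limit is the smallest value.} Otherwise the limit is the upper member $r_+$ of a consecutive pair. The corresponding $G$ has a gap at all large times, so $\Pi_t(G)\to1$ by Lemma~\ref{lem:permanent}. Then
\[
\limsup\bar u_t\le\max_{a\in G}v_a(r_+)<0,
\]
and \eqref{eq:b} contradicts the convergence of $b_t$. Hence $b_t\to\min_ar_a$. If some arm is suboptimal, Step 2 shows that the set of optimal arms has a gap at all large times, and Lemma~\ref{lem:permanent} finishes the proof.\qed
\end{proof}

\begin{remark}\label{rem:consistent}
Step 1 also applies to a single arm. So if $\varphi$ is continuous in $b$ and \eqref{eq:sign} holds for every law, Algorithm~\ref{alg} is a shared critic in the sense of Definition~\ref{def:critic}.
\end{remark}

\subsection{Optimality among all shared critics}

The obstruction is that a critic cannot detect an arm that is played rarely enough. It must therefore evaluate all rare competitors of the leading arm with one and the same polynomial.

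\begin{lemma}\label{lem:trap}
Let $\Xcal$ be finite. Fix a shared critic, a rate $\rho$, and a law $\nu_0$ of full support for which the limit $\varphi^{\nu_0}$ exists. For a law $\nu$ put
\[
D(\nu)=\nu[\varphi^{\nu_0}]-\nu_0[\varphi^{\nu_0}].
\]
Let arm $1$ have law $\nu$, let the other $k-1$ arms have law $\nu_0$, and let $H_1=0$.
\begin{enumerate}
\item If arm $1$ is discarded when $k=2$, then $D(\nu)>0$.
\item If $D(\nu)>0$ and $k$ is large enough, then $\Pi_t(1)\to0$ with positive probability.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $p_t=\Pi_t(1)$, $y_t=H_t(1)$, $D=D(\nu)$ and $D_t=\nu[\varphi_t]-\nu_0[\varphi_t]$. Then
\begin{equation}\label{eq:y}
\E[\Delta y_t|\Fcal_t]=-\rho p_t(1-p_t)D_t,\qquad\E[|\Delta y_t|\,|\Fcal_t]\le2Bp_t .
\end{equation}
Let $L$ be the density of $\nu^{\otimes\ell}$ with respect to $\nu_0^{\otimes\ell}$; it is bounded. Given $\Fcal_t$, the batch has density $\zeta_t=1+p_t(L-1)\ge1-p_t>0$.

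Define another law $\Qbb$ on histories. Under $\Qbb$, the batch $X_t$ has law $\nu_0^{\otimes\ell}$ independently of the past, and $A_t$ has the same conditional law given $(\Fcal_t,X_t)$ as under $\Pbb$. By consistency, $D_t\to D$ $\Qbb$-almost surely. The $\Qbb$-law of the sequence $(D_t)$ does not depend on $k$.

On $\Fcal_t$ we have $d\Pbb/d\Qbb=Z_t:=\prod_{s<t}\zeta_s(X_s)$. When $p_t\le1/2$, the conditional mean and second moment of $\log\zeta_t(X_t)$ are $O(p_t^2)$ under either law. So on the event $E=\{\sum p_t^2<\infty\}$, the sequence $Z_t$ has a limit in $(0,\infty)$ almost surely under both laws. The Lebesgue decomposition \cite[Ch.~VII, \S6]{shiryaev} reads
\[
\Pbb(A)=\E_\Qbb[Z_\infty\one_A]+\Pbb(A\cap\{Z_\infty=\infty\}).
\]
It shows that $\Pbb$ and $\Qbb$ have the same null subsets of $E$.

\emph{Item 1.} Here $\Pbb(E)=1$, so $D_t\to D$ also $\Pbb$-almost surely. Suppose $D\le0$. By \eqref{eq:y}, Lemma~\ref{lem:noise} and $\sum_{s<t}p_s=O(\log t)$, we get $y_t\ge-o(\log t)$. Then $p_t=1/(1+e^{-2y_t})\ge t^{-o(1)}$, which contradicts \eqref{eq:discard}.

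\emph{Item 2.} When $p_t\le1/2$, the one-step density of $\Qbb$ with respect to $\Pbb$ is $1/\zeta_t=1+O(p_t)$, and it is at most $2$. By \eqref{eq:y},
\[
\E_\Qbb[\Delta y_t|\Fcal_t]=-\rho p_tD_t+O(p_t^2),\qquad\E_\Qbb[|\Delta y_t|\,|\Fcal_t]\le4Bp_t,
\]
with constants independent of $k$. Put $c=\rho D/8$. Choose $p_*\in(0,1/2]$ so that this drift is at most $-2cp_t$ whenever $p_t\le p_*$ and $D_t\ge D/2$. Choose $n$ with $\Qbb(D_t\ge D/2\text{ for all }t\ge n)\ge3/4$.

Apply Lemma~\ref{lem:noise} under $\Qbb$ to the increments $\Delta y_t\one_{p_t\le p_*}$, with $\tau=n$, $\eta=c$, and $x$ such that $2e^{-\kappa x}\le1/4$. None of $p_*,n,x$ depends on $k$. On an event of $\Qbb$-probability at least $1/2$,
\[
y_t\le nB+x-c\sum_{s=n}^{t-1}p_s\qquad\text{as long as }p_n,\dots,p_{t-1}\le p_* .
\]
The other preferences sum to $-y_t$, so Jensen's inequality gives
\[
p_t\le\frac{e^{ky_t/(k-1)}}{k-1}\le\frac{e^{2(nB+x)}}{k-1}\exp\Big(-c\sum_{s=n}^{t-1}p_s\Big).
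\]
For large $k$ the prefactor is at most $p_*$, and by induction the bound holds for all $t\ge n$. Multiplying it by $p_t$ and summing shows that $E$ occurs. Hence $\Qbb(E)\ge1/2$, and so $\Pbb(E)>0$.\qed
\end{proof}

We can now identify the resolution.

\begin{theorem}\label{th:main}
Let $\Xcal$ be finite and $r$ continuous. For every $\ell\ge1$,
\[
s_\ell(r)\le e_\ell(r)\le4\,s_\ell(r).
\]
The upper bound holds for every $\Xcal$ and every bounded $r$. It is achieved by Algorithm~\ref{alg}, with any learning rate and any initialization.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $\varepsilon>\varepsilon'>e_\ell(r)$, and take a critic and a rate that achieve $\varepsilon'$. Fix $b$. If one of the sets $\{r\ge b+\varepsilon\}$ and $\{r\le b-\varepsilon\}$ is empty, a constant $\psi$ satisfies \eqref{eq:sep}. Otherwise $b$ is a value of $r$. By density, we can then choose $\nu_0$ as in Lemma~\ref{lem:trap} with $|r(\nu_0)-b|<\varepsilon-\varepsilon'$.

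If $r(\nu)\ge b+\varepsilon$, arm $1$ is discarded, so $D(\nu)>0$. If $r(\nu)\le b-\varepsilon$, all the other arms are discarded for every $k$, so $D(\nu)\le0$. By compactness, $D\ge\gamma>0$ on $\{r\ge b+\varepsilon\}$. The polynomial $D-\gamma/2$ satisfies \eqref{eq:sep}.

\emph{Upper bound.} Let $\varepsilon>s_\ell(r)$ and $\beta_j=2\varepsilon j$. Choose $J$ with $|r|\le\beta_J-\varepsilon$. For $|j|\le J$, let $\psi_j$ satisfy \eqref{eq:sep} at level $\beta_j$. Put $\varphi(\beta_j;\cdot)=\psi_j$, interpolate linearly in $b$, and keep $\varphi$ constant in $b$ beyond $\beta_{-J}$ and $\beta_J$.

For every $\nu$ we have $\nu[\psi_{-J}]>0>\nu[\psi_J]$. If $\nu[\psi_j]\le0$, then $r(\nu)<\beta_j+\varepsilon=\beta_{j+1}-\varepsilon$, so $\nu[\psi_i]<0$ for all $i>j$. Thus $b\mapsto\nu[\varphi(b;\cdot)]$ has a unique zero $\tilde r(\nu)$ and satisfies \eqref{eq:sign}.

If $\tilde r(\nu)\in[\beta_j,\beta_{j+1})$, then $\nu[\psi_j]\ge0>\nu[\psi_{j+1}]$, so $\beta_j-\varepsilon<r(\nu)<\beta_{j+1}+\varepsilon$. Consequently $r(\nu)>r(\nu')+4\varepsilon$ implies $\tilde r(\nu)>\tilde r(\nu')$. Apply Theorem~\ref{th:cv} with $r_a=\tilde r(\nu_a)$, together with Remark~\ref{rem:consistent}.\qed
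\end{proof}

\begin{remark}
Below the separation margin the failure is severe. Let $\varepsilon'<s_\ell(r)$, and suppose that a critic discards the worse arm in every two-armed problem whose risk gap exceeds $\varepsilon'$. The proof then yields a problem in which the best arm leads all others by more than $\varepsilon'$ and yet, with positive probability, its selection probability tends to zero. On that event the regret is linear.
\end{remark}

From now on $\Xcal=[0,1]$ and outcomes are read as losses. Restricting a critic to a finite set of outcomes gives
\begin{equation}\label{eq:restrict}
e_\ell(r)\ge s_\ell(r|_S)
\end{equation}
for every finite $S\subset[0,1]$ such that the restriction $r|_S$ to laws on $S$ is continuous.

\subsection{Variance minimization and spectral risk measures}

\begin{corollary}\label{cor:var}
For the variance, $e_1\ge1/8$ and $e_2=0$.
\end{corollary}
\begin{proof}
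The Dirac masses at $0$ and $1$ have variance $0$, and their average has variance $1/4$. No affine function is negative at the first two and positive at the third. So \eqref{eq:sep} fails for $\ell=1$ and $b=\varepsilon=1/8$, and \eqref{eq:restrict} applies. For $\ell=2$, use Theorem~\ref{th:cv} with the advantage $(x_1-x_2)^2/2-b$ of \cite{turinici}, truncating $b$ to $[-1,2]$.\qed
\end{proof}

Thus no shared critic can replace the second draw. We turn to the spectral risk measures
\[
r_g(\nu)=\int_0^1g\big(\nu((x,1])\big)\,dx,
\]
where the distortion $g$ is continuous, concave and nondecreasing, with $g(0)=0$ and $g(1)=1$.

\begin{theorem}\label{th:spectral}
We have $e_\ell(r_g)=0$ if and only if $g$ is a polynomial of degree at most $\ell$. In that case Algorithm~\ref{alg}, with a suitable $\varphi$, discards every suboptimal arm.
\end{theorem}
\begin{proof}
If $g(y)=\sum_{j=1}^\ell c_jy^j$, then $\mathcal R(x)=\sum_jc_j\min(x_1,\dots,x_j)$ satisfies $\nu[\mathcal R]=r_g(\nu)$. Apply Theorem~\ref{th:cv} to $\mathcal R-b$, truncating $b$ to $[-1,2]$.

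Conversely, suppose $e_\ell(r_g)=0$. Fix $\eta\in(0,1/4)$ and $J=[\eta,1-\eta]$. For $s\in(0,\eta)$ define $g_s(y)=g(y+s)$ on $J$. Let $\mathcal A$ be the set of continuous $F$ on $J$ such that $P(y,F(y))\equiv0$ for some nonzero polynomial $P(y,z)$ of total degree at most $\ell$. Normalizing the coefficients of $P$ shows that $\mathcal A$ is closed under uniform limits.

\emph{Step 1: $F=\sum_{i=1}^nd_ig_{s_i}$ belongs to $\mathcal A$ if all $d_i>0$.} Assume $s_1>\dots>s_n$. Since $g$ is concave and $g(\eta)>0$, there is $y_0\in(0,\eta)$ at which $g'(y_0)$ exists and is positive. For small $h>0$ consider the points
\[
x_0=0,\qquad x_i=x_{i-1}+hd_i\quad(1\le i\le n),\qquad x_{n+1}=x_n+1/2 .
\]
For $y\in J$ and $|z|\le\|F\|_\infty+1$, let $\nu_{y,z}$ be the law on these points whose survival function equals $y+s_i$ on $[x_{i-1},x_i)$ for $i\le n$, and equals $y_0-2hz/g'(y_0)$ on $[x_n,x_{n+1})$. This is a law for small $h$, and its masses are affine in $(y,z)$. Moreover
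\[
r_g(\nu_{y,z})=g(y_0)/2+h\big(F(y)-z\big)+o(h).
\]

By \eqref{eq:restrict}, there is $\psi$ satisfying \eqref{eq:sep} on this support with $b=g(y_0)/2$ and $\varepsilon=h^2$. The polynomial $P_h(y,z)=\nu_{y,z}[\psi]$ has degree at most $\ell$. At each point with $z\ne F(y)$ it has the sign of $F(y)-z$ once $h$ is small. Normalize $P_h$ and take a subsequential limit as $h\to0$. The limit is nonzero, nonnegative below the graph of $F$ and nonpositive above it. It therefore vanishes on the graph.

\emph{Step 2: the closed linear span $W$ of the $g_s$ lies in $\mathcal A$.} A function $F$ belongs to $\mathcal A$ exactly when the Gram determinant in $L^2(J)$ of the functions $y^iF^j$, $i+j\le\ell$, vanishes. For $F=\sum d_ig_{s_i}$ this determinant is a polynomial in $(d_i)$. It vanishes on the positive orthant by Step 1, hence identically.

\emph{Step 3: $\dim W\le\ell+1$.} Otherwise there are points $y_1<\dots<y_{\ell+2}$ at which the elements of $W$ take arbitrary values. Choose $F\in W$ with $F(y_j)=(-1)^j$, and let $P$ be its polynomial. The function $F$ takes each value $z\in(-1,1)$ at least $\ell+1$ times. So $P(\cdot,z)\equiv0$ for all these $z$, which forces $P=0$, a contradiction.

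\emph{Step 4.} Let $\chi$ be a smooth probability density with compact support in $(0,\eta)$. The function $F=\int\chi(s)g_s\,ds$ and all its derivatives belong to $W$. By Step 3, $F$ solves a nontrivial linear differential equation with constant coefficients, so it extends to an entire function. The relation $P(y,F(y))=0$ extends to $\mathbb C$ and shows that $F$ has polynomial growth. By Liouville's theorem $F$ is a polynomial. Then $z-F(y)$ divides $P$, so $\deg F\le\ell$.

Letting $\chi$ concentrate at $0$ shows that $g$ is a polynomial of degree at most $\ell$ on $J$. Finally let $\eta\to0$.\qed
\end{proof}

\subsection{CVaR minimization version}

For $\alpha\in(0,1)$, the criterion $\CVaR_\alpha$ is the spectral measure with $g(y)=\min(y/\alpha,1)$. By \cite{rockafellar},
\begin{equation}\label{eq:ru}
\CVaR_\alpha(\nu)=\min_{c\in[0,1]}\int\Big(c+\frac{(x-c)_+}\alpha\Big)\,d\nu(x).
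\end{equation}
Theorem~\ref{th:spectral} shows that no batch size allows it to be learned exactly. We now find the order of its resolution.

\begin{theorem}\label{th:cvar}
Let $\kappa_\alpha=\min\{2/3,(1-\alpha)/\alpha\}$. For every $\ell\ge1$,
\[
\frac{\kappa_\alpha}{32(\ell+1)^2}\le e_\ell(\CVaR_\alpha)\le\frac{18}{\alpha\ell^2}.
\]
More generally, let $r(\nu)=\min_{c\in[0,1]}\int\Gamma(c,x)\,d\nu(x)$, where $\Gamma$ is measurable, continuous and convex in $c$, and takes values in $[0,K]$. Then Algorithm~\ref{alg}, with the advantage \eqref{eq:kernel} below, discards every arm that is more than $18K/\ell^2$ from optimal.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Formula \eqref{eq:ru} is a case of the general statement with $K=1/\alpha$. By scaling we assume $K=1$. Let $n=\lceil\ell/3\rceil$ and $\varepsilon=2/n^2\le18/\ell^2$. With $T_n$ the Chebyshev polynomial, put
\[
F(z)=\frac{1-T_n(1-2z)}{2n^2z},\qquad Q(z)=z\Big(F(z)^3+\frac1{2n^4}\Big)=\sum_jq_jz^j .
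\]
Then $\deg Q=3n-2\le\ell$. Since $F(\sin^2\omega)=\sin^2(n\omega)/(n^2\sin^2\omega)$, we have $0\le F(z)\le\min\{1,1/(n^2z)\}$ on $(0,1]$. All roots of $F$ lie in $(0,1]$ and $F(0)=1$, so $F$ is nonincreasing and at least $1$ on $(-\infty,0]$.

Hence $Q$ is positive on $(0,1]$, and it is negative and strictly increasing on $(-\infty,0)$. Splitting the first integral below at $1/n^2$ gives
\begin{equation}\label{eq:int}
\int_0^1Q\le\frac1{2n^4}+\frac1{n^4}+\frac1{4n^4}<\frac2{n^4}=\frac{\varepsilon^2}2\le-\int_{-\varepsilon}^0Q .
\end{equation}

For $b\in[0,1+\varepsilon]$ define
\begin{equation}\label{eq:kernel}
\varphi(b;x)=\int_0^1\sum_jq_j\prod_{i=1}^j\big(\Gamma(c,x_i)-b\big)\,dc .
\end{equation}
Fix $\nu$, and put $f(c)=\int\Gamma(c,x)\,d\nu(x)$ and $m=\min f=r(\nu)$. By independence of the draws,
\[
v(b):=\nu[\varphi(b;\cdot)]=\int_0^1Q(f(c)-b)\,dc .
\]
In particular $v>0$ on $[0,m)$ and $v(m)\ge0$.

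Since $f$ is convex, the length of $\{f\le m+y\}$ is a concave function of $y\ge0$. A law with a concave distribution function on $[0,\infty)$ is a mixture of uniform laws on intervals $[0,y]$, where $y=0$ stands for the Dirac mass (Khinchin's theorem \cite[Section V.9]{feller}). So there is a random variable $Y\in[0,1]$ with
\[
v(b)=\E\,Q_Y(m-b),\qquad Q_y(z)=\int_0^1Q(z+sy)\,ds .
\]
For $z<0$ and $0<y\le1$ we have $Q_y'(z)=(Q(z+y)-Q(z))/y>0$. The function $Q_0=Q$ is also strictly increasing for $z<0$. By \eqref{eq:int}, $Q_y(-\varepsilon)<0$ for every $y\in[0,1]$. Therefore $v$ is strictly decreasing on $[m,1+\varepsilon]$, and $v(m+\varepsilon)<0$. It has a unique zero
\[
\tilde r(\nu)\in[r(\nu),r(\nu)+\varepsilon).
\]

Extend $\varphi$ by $\varphi(1+\varepsilon;\cdot)$ for $b>1+\varepsilon$, and by $\varphi(0;\cdot)+\min(1,-b)$ for $b<0$. It is then bounded and continuous in $b$, and \eqref{eq:sign} holds with $r_a=\tilde r(\nu_a)$. Theorem~\ref{th:cv} and Remark~\ref{rem:consistent} give the upper bound.

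\emph{Lower bound.} Put $\kappa=\kappa_\alpha$, $N=\ell+1$, and $x_j=j/(2N)$ for $0\le j\le N$. Let $S=\{x_0,\dots,x_N,1\}$. For $y\in[0,1/2]$, let $f_y$ be the piecewise linear function with nodes in $S$ and values
\[
f_y(x_j)=\tfrac12+\kappa(x_j-y)^2,\qquad f_y(1)=1 .
\]
Its first $N$ slopes are $\kappa(x_j+x_{j+1}-2y)$. They increase with $j$ and lie in $[-\kappa,\kappa]$. Its last slope is $1-2\kappa(1/2-y)^2\in[\kappa,1]$.

Thus $\alpha(1-f_y')$ is nonincreasing, with values in $[0,\alpha(1+\kappa)]\subset[0,1]$. On $[0,1)$ it is the survival function of a law $\nu_y$ on $S$, whose masses are polynomials of degree at most $2$ in $y$. For this law, the function minimized in \eqref{eq:ru} is $c+\int_c^1(1-f_y')=f_y(c)$. Therefore
\[
\CVaR_\alpha(\nu_y)=\tfrac12+\kappa\min_j(x_j-y)^2 .
\]
With $\varepsilon=\kappa/(32N^2)$, this equals $1/2$ at the $N+1$ points $x_j$, and $1/2+2\varepsilon$ at the $N$ midpoints between them.

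If $\psi$ satisfied \eqref{eq:sep} at level $b=1/2+\varepsilon$, then $y\mapsto\nu_y[\psi]$ would be a polynomial of degree at most $2\ell$ with $2N>2\ell$ sign changes. This is impossible, and \eqref{eq:restrict} gives the lower bound.\qed
\end{proof}

\begin{remark}
The rate $\ell^{-2}$ cannot be reached by reducing the bias of an estimator. On Bernoulli laws of parameter $p$, the CVaR is $\min(p/\alpha,1)$, whereas the mean of an estimator is a polynomial of degree at most $\ell$ in $p$. The best uniform approximation of $|x|$ on $[-1,1]$ in degree $\ell$ has an error of order $1/\ell$ \cite{bernstein}. So for fixed $\alpha$ the worst-case bias is at least of order $1/\ell$.

To guarantee accuracy $\varepsilon$ through a small bias, the empirical CVaR needs batches of order $\varepsilon^{-2}$ \cite{levy}, and any estimator needs batches of order at least $\varepsilon^{-1}$. For the bandit, batches of order $\varepsilon^{-1/2}$ are necessary and sufficient.
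\end{remark}

\section{Numerical examples}\label{sec:examples}

The values below are exact computations; no simulations are reported.

\subsection{Toy problems: two traps with one draw}

A natural way to save the second draw for the variance is the advantage $(x-\bar R_t)^2$, where $\bar R_t$ is the running mean of all outcomes. It mimics the gradient of the total variance of the mixed policy. Let $\nu_0$ be Bernoulli with parameter $3/4$, and let $\nu$ be the Dirac mass at $0$. Then $D(\nu)=9/16-3/16>0$. By Lemma~\ref{lem:trap}, a riskless arm placed among enough copies of $\nu_0$ is abandoned with positive probability.

For $\CVaR_{1/2}$, the usual advantage is $2(x-q_t)_+$, where $q_t$ is the empirical median. Let $\nu_0$ put masses $0.55$, $0.05$ and $0.40$ on $0$, $1/2$ and $1$, and let $\nu$ be the Dirac mass at $1/2$. Their risks are $0.85$ and $0.5$. The limit advantage is $2x$, so $D(\nu)=1-0.85>0$, and the better arm is abandoned in the same way.

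\subsection{Exact learning without an unbiased estimator}

Theorem~\ref{th:cv} gives global convergence for the following criteria. In the last two, $b$ is truncated to $[-1,2]$.
\begin{itemize}
\item The Value-at-Risk, with one draw and $\varphi=\one_{x>b}-\alpha$, for arms with continuous distribution functions and unique $(1-\alpha)$-quantiles.
\item The expectile of level $\tau\in(0,1)$ on $[0,1]$, with one draw and $\varphi=\tau(x-b)_+-(1-\tau)(b-x)_+$.
\item The Sharpe ratio $\mu/\sigma$ for rewards in $[1,2]$, with two draws and $\varphi=(x_1-x_2)^2/2-bx_1x_2$. The mean advantage is $\sigma^2-b\mu^2$, so the algorithm minimizes $\sigma^2/\mu^2$.
\end{itemize}

\section{Summary and discussion}\label{sec:summary}

What a gradient bandit can learn from $\ell$ draws, without statistics of the individual arms, is governed by polynomial separation of the levels of the criterion. One scalar baseline is as good, up to a factor $4$, as a consistent critic that knows the whole distribution of past outcomes. In this model the paired sampling of \cite{turinici} is necessary for the variance. The only spectral measures that can be learned exactly are the polynomial ones, and CVaR has resolution of order $\ell^{-2}$.

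The lower bounds concern the update \eqref{eq:update} with a fixed batch size, the critics of Definition~\ref{def:critic}, and the rate \eqref{eq:discard}. They do not apply to learners that store data for each arm, let their batches grow, or use critics that never settle. The upper bounds are asymptotic and hold along almost every trajectory. They do not bound the expected regret, which can be polynomial at large learning rates even for the mean \cite{baudry}. The advantage \eqref{eq:kernel} may also be exponentially large in $\ell$, and we leave open the best resolution under a prescribed bound on the noise of the update relative to its drift.

\end{document}
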